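\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fH}{f_{\mathcal{H}}}
\newcommand{\av}[1]{[\![#1]\!]}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Decentralised Learning with Random Features in Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long a network takes to solve kernel regression when each link carries a constant number of scalars per round. Suppose that $n$ agents on a connected graph of diameter $D$ hold $m$ independent samples each, and let $N=nm$. We show that every agent can reach the minimax error $N^{-1/2}$ in $O(D+\sqrt N)$ rounds, on every graph and for every $m\geq1$. This is the time needed to broadcast the trained model once. If some agent has bounded degree, then no protocol with $O(\log N)$-bit messages is faster by more than a logarithmic factor. The algorithm makes one pass over the samples and the Random Features simultaneously, and keeps a constant number of scalars per sample. Under a source condition we determine the minimax error as a function of time, up to logarithmic factors, on every such graph. Adding a capacity condition, we obtain the fast minimax rates with a model that has the smallest possible number of plain Random Features, which can be polynomially below the known count. The basic guarantee extends to smooth convex losses.
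\end{abstract}

\section{Introduction}

Given $N$ samples and a bounded kernel, regularised least squares has excess risk of order $N^{-1/2}$, and this is the best possible without further assumptions \cite{CDV}. The same accuracy is obtained from about $\sqrt N$ Random Features \cite{RR07,RR17,CRR}. If the features come from a shared random seed, a trained predictor is then a list of about $\sqrt N$ numbers that any machine can interpret.

Richards, Rebeschini and Rosasco \cite{RRR}, building on \cite{RiRe}, used this observation to bring kernel regression to networks. They proved that $n$ agents with $m$ samples each reach the minimax rate for all $N=nm$ samples by Distributed Gradient Descent, with linear savings in runtime and memory. Their basic result requires $m\gtrsim n^3/(1-\sigma_2)^4$, where $1-\sigma_2$ is the spectral gap of the network. So there can be at most about $N^{1/4}$ agents. Each link carries about $\sqrt N$ vectors of length $\sqrt N$. The question behind that work remains: how quickly can a network learn, and how small can its agents be?

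The literature on decentralised optimisation mostly counts exchanges of whole parameter vectors \cite{Scaman,Tian}. In non-parametric learning the length of these vectors grows with $N$, so we count time in exchanges of scalars. Two costs then appear unavoidable. Information needs $D$ rounds to cross a network of diameter $D$, and the model needs $\sqrt N$ rounds to cross a link. Unless the agents hold many samples, existing methods pay at least one of these costs polynomially many times. Gradient methods move the whole model at each iteration, and coordinate methods cross the whole network for each coordinate. Products of an iteration count and a transmission time also appear in the optimal bounds for non-convex optimisation under bandwidth constraints \cite{Tyurin}. Further literature is discussed in Appendix \ref{app:remarks}.

\subsection{Contributions}

We show that each of the two costs has to be paid only once. The method is a two-line recursion, which we call a \emph{cascade}. A sample updates the $j$th coefficient of the model and passes it on before it has seen coefficient $j+1$. Each update therefore uses an incomplete prediction. We prove that this costs only a constant factor in statistical accuracy.

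\begin{itemize}
\item \textbf{Learning in Broadcast Time}: The error $N^{-1/2}$ is reached in $O(D+\sqrt N)$ rounds. No condition relates $m$ to $n$ or to the topology (Theorem \ref{thm:basic}).
\item \textbf{Fast Rates with Fewer Features}: Under source and capacity conditions the minimax rate is reached in $O(D+M)$ rounds by a model with $M$ features. Here $M$ improves on the count of \cite{RR17,RRR} and is optimal for plain Random Features (Theorem \ref{thm:refined}, Proposition \ref{prop:features}).
\item \textbf{Minimax Error at Every Time}: Without a capacity condition, we determine the best error that any protocol can have after $T$ rounds. The bounds match up to logarithmic factors on every graph of bounded minimum degree (Theorem \ref{thm:minimax}).
\item \textbf{Smooth Losses}: For smooth Lipschitz convex losses, such as the logistic loss, $O((D+\sqrt N)\log N)$ rounds suffice (Theorem \ref{thm:smooth}).
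\end{itemize}

Section \ref{sec:setup} describes the model and the cascade, and Section \ref{sec:main} states the results. Section \ref{sec:sketch} explains the analysis, and Section \ref{sec:conclusion} lists what is left open. Complete proofs are in the appendices.

\section{Setup}\label{sec:setup}

We describe in turn the communication model, the feature map and the algorithm.

\subsection{Decentralised Regression with Scalar Messages}

The agents are the vertices of a connected graph with $n\geq2$ vertices, diameter $D$ and minimum degree $\Delta$. Each holds $m\geq1$ samples $z=(x,y)$. All $N=nm$ samples are independent draws from an unknown distribution $\rho$ on $X\times\mathbb R$. Every agent $v$ must output a function $\widehat f_v$ with small risk $\mathcal E(f)=\int(f(x)-y)^2d\rho$.

Time runs in synchronous rounds. In a round, an agent may send $O(1)$ real numbers to each neighbour. To compare with lower bounds we also use the \emph{$b$-bit model}, where a message is a string of $b$ bits. For $b=O(\log N)$ this is the CONGEST model \cite{Peleg}. The agents know the graph and the feature map, and they share a source of randomness. Local computation is reported separately from rounds.

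\subsection{Random Features}

Let $X$ and $\Omega$ be standard Borel spaces, and let $\pi$ be a probability measure on $\Omega$. We consider kernels of the form
\[
k(x,x')=\int\psi(x,\omega)\psi(x',\omega)\,d\pi(\omega),
\]
and write $\psi_\omega=\psi(\cdot,\omega)$. Functions of $x$ are regarded as elements of $L^2(\rho)$. Define $U:L^2(\pi)\to L^2(\rho)$, the operators $L$ and $C$, and the effective dimension by
\[
U\beta=\int\beta(\omega)\psi_\omega\,d\pi(\omega),\qquad L=UU^*,\qquad C=U^*U,\qquad
\cN(\lambda)=\Tr\big(L(L+\lambda I)^{-1}\big).
\]
The Reproducing Kernel Hilbert Space $\mathcal H$ of $k$ consists of the functions $U\beta$. The norm $\|f\|_{\mathcal H}$ is the least $\|\beta\|$ for which $f=U\beta$.

\subsection{The Cascade}\label{sec:cascade}

A \emph{cascade of size $t$} uses independent samples $z_1,\dots,z_t\sim\rho$, independent features $\omega_1,\dots,\omega_t\sim\pi$, and labels $h_i=h(z_i)$ for some $h\in L^2(\rho)$. The main case is $h(z)=y$. Put $\psi_{ij}=\psi(x_i,\omega_j)$. Starting from $a_{i0}=0$ and $u_{0j}=0$, compute for $1\leq i,j\leq t$
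\begin{equation}\label{eq:cascade}
a_{ij}=a_{i,j-1}+\frac1t\big(h_i-\psi_{ij}u_{i-1,j}\big),\qquad
u_{ij}=u_{i-1,j}+\psi_{ij}\,a_{i,j-1}.
\end{equation}
The predictor after $i$ samples, and the output of the cascade, are
\[
F_i=\frac1t\sum_{j=1}^t u_{ij}\psi_{\omega_j},\qquad
\cS h=\frac1t\sum_{i=0}^{t-1}F_i=\frac1t\sum_{j=1}^t\bar u_j\psi_{\omega_j},
\quad\text{where }\bar u_j=\frac1t\sum_{i=0}^{t-1}u_{ij}.
\]
The map $h\mapsto\cS h$ is linear.

Observe that $a_{it}=h_i-F_{i-1}(x_i)$ is the residual of sample $i$. If $a_{it}$ replaced $a_{i,j-1}$ in the update of $u_{ij}$, we would have averaged Stochastic Gradient Descent. A sample would then wait for all $t$ coefficients before releasing any, and a path of $t$ agents would need $t^2$ rounds. In \eqref{eq:cascade}, the scalar $a_{i\cdot}$ stays with sample $i$ while the coefficients travel along the path one behind another. This takes $2t$ rounds.

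To run cascades on a general graph, fix a breadth-first spanning tree. List the samples agent by agent, in depth-first order of this tree. A \emph{block} is a set of consecutive samples in the list. Cascades on disjoint blocks of size $t$ run simultaneously in $O(D+t)$ rounds (Lemma \ref{lem:schedule}).

\paragraph{Notation} Norms of functions are in $L^2(\rho)$ or $L^2(\pi)$, according to their domain. We write $a\lesssim b$ if $a\leq cb$ for an absolute constant $c$, and $a\simeq b$ if also $b\lesssim a$. In our results this notation hides no logarithmic factors.

\section{Main Results}\label{sec:main}

Section \ref{sec:basic} treats the basic case and Section \ref{sec:refined} gives fast rates. Section \ref{sec:optimal} establishes optimality, and Section \ref{sec:losses} considers other losses.

\subsection{Basic Result}\label{sec:basic}

\begin{assumption}\label{ass:feature}
The function $\psi$ is measurable and $|\psi|\leq1$.
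\end{assumption}

Any bounded feature map, such as Random Fourier Features, satisfies this after rescaling. It gives $\Tr L\leq1$, and so $\cN(\lambda)\leq1/\lambda$.

\begin{assumption}\label{ass:noise}
The risk has a minimiser $\fH$ over $\mathcal H$, with $\|\fH\|_{\mathcal H}\leq R$. The residual $\varepsilon=y-\fH(x)$ satisfies $\E[\varepsilon^2\mid x]\leq\sigma^2$.
\end{assumption}

The function $\fH$ need not be the regression function. We only use the normal equations $U^*\varepsilon=0$. They imply that $\mathcal E(f)-\mathcal E(\fH)=\|f-\fH\|^2$ almost surely for each estimator $f$ constructed below.

The \emph{basic protocol} cuts the list into $\lfloor N/t\rfloor$ blocks of size $t$. Every block runs a cascade on its responses, all with the same $t$ features. The outputs are then averaged over the tree.

\begin{theorem}[Basic Case]\label{thm:basic}
Let Assumptions \ref{ass:feature} and \ref{ass:noise} hold, and let $1\leq t\leq N$. On every connected graph and for every $m\geq1$, the basic protocol ends within $O(D+t)$ rounds. It gives all agents a predictor $\widehat f$ with
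\[
\E\|\widehat f-\fH\|^2\lesssim\frac{R^2}{t}+\frac{\sigma^2\cN(1/t)}{N}.
\]
In particular, $t=\lceil\sqrt N\rceil$ gives error of order $(R^2+\sigma^2)/\sqrt N$ in $O(D+\sqrt N)$ rounds.
\end{theorem}

If $|y|\leq1$, messages of $O(\log N)$ bits are enough, here and in Theorem \ref{thm:refined} (Lemma \ref{lem:bits}).

\paragraph{Space Complexity} Agent $v$ keeps $O(m+\deg v)$ scalars besides its raw data, and generates features when they are needed. The final coefficients arrive one at a time. The agent can store them, or use them on arrival to predict at points of its choice. It performs $O((m+\deg v)\sqrt N)$ feature evaluations and arithmetic operations in total. This is the cost of one iteration of Distributed Gradient Descent.

\paragraph{Time Complexity} The table converts standard guarantees for error $N^{-1/2}$ into rounds, ignoring logarithms. The condition number is $\sqrt N$, and a global vector sum is charged $D+\sqrt N$ rounds.
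\begin{center}
\begin{tabular}{lll}
\hline
Method & Rounds & Requirement\\
\hline
Distributed Gradient Descent \cite{RRR} & $N$ & $m\gtrsim n^3/(1-\sigma_2)^4$\\
One-shot averaging \cite{LinCevher} & $D+\sqrt N$ & $m\gtrsim n$\\
Acceleration under similarity \cite{Tian} & $n^{1/4}(D+\sqrt N)$ & \\
Accelerated variance reduction \cite{Lee} & $(1+(n/m)^{1/4})(D+\sqrt N)$ & \\
Coordinate descent & $D\sqrt N$ & \\
Theorem \ref{thm:basic} & $D+\sqrt N$ & \\
\hline
\end{tabular}
\end{center}
The earlier methods reach $D+\sqrt N$ when agents hold many samples or the diameter is very small. On a square grid with one sample per agent, the best of them takes $n^{3/4}$ rounds. The basic protocol takes $O(\sqrt n)$ rounds, which is the order of the diameter, and each agent keeps $O(1)$ scalars.

\subsection{Refined Result}\label{sec:refined}

Faster rates require the usual source and capacity conditions.

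\begin{assumption}\label{ass:source}
For some $r\in[1/2,1]$ we have $\fH=L^rg$ with $\|g\|\leq R$. For some $\gamma\in[0,1]$ and $Q>0$ we have $\cN(\lambda)\leq Q^2\lambda^{-\gamma}$ for all $\lambda>0$.
\end{assumption}

The \emph{refined protocol} learns with one set of features and stores the answer in another. Let $t\leq M\leq N/2$ be powers of two with $M\geq2$. Draw a common \emph{pool} of $M$ features from $\pi$, and cut the list into groups of $2M$ samples.
\begin{enumerate}
\item The first half of group $\nu$ is cut into blocks of size $t$. Each block runs a cascade on its responses, with its own independent features. Let $h_\nu$ be the average of these $M/t$ outputs.
\item The second half of the group runs a cascade of size $M$ with labels $h_\nu(x)$. Its features are drawn from the pool uniformly with replacement, independently across groups.
\item The outputs of step 2 are averaged over the tree.
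\end{enumerate}

\begin{theorem}[Refined]\label{thm:refined}
Let Assumptions \ref{ass:feature} to \ref{ass:source} hold. On every connected graph and for every $m\geq1$, the refined protocol ends within $O(D+M)$ rounds. It gives all agents a linear combination $\widehat f$ of the $M$ pool features with
\[
\E\|\widehat f-\fH\|^2\lesssim
\underbrace{\frac{R^2}{t^{2r}}+\frac{R^2+\sigma^2\cN(1/t)}{N}}_{\text{Statistical Error}}
+\underbrace{\frac{R^2}{M}\Big(\frac{1+\cN(1/M)}{M}\Big)^{2r-1}}_{\text{Feature Error}} .
\]
For $N\geq8$ this is at most $c(R,\sigma,Q)\,N^{-2r/(2r+\gamma)}$ when
\[
t\simeq N^{\frac1{2r+\gamma}},\qquad M\simeq M^\star:=N^{\frac{2r}{(2r+\gamma)(2r-\gamma(2r-1))}}.
\]
\end{theorem}

This rate is minimax optimal \cite{CDV}. The condition $r+\gamma>1$ and the lower bounds on $m$ in \cite{RRR} are no longer needed. Agent $v$ still keeps $O(m+\deg v)$ scalars.

The known feature count under these assumptions is $N^{(1+\gamma(2r-1))/(2r+\gamma)}$ \cite{RR17,CRR,RRR}. We have
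\[
\big(1+\gamma(2r-1)\big)\big(2r-\gamma(2r-1)\big)=2r+\gamma(1-\gamma)(2r-1)^2 .
\]
So $M^\star$ never exceeds that count, and is polynomially smaller when $r>1/2$ and $0<\gamma<1$. For $r=1$ and $\gamma=1/2$ the exponent falls from $3/5$ to $8/15$. The network as a whole uses more than $M$ features in step 1, but each sample meets only $O(M)$ of them. The pool cannot be made smaller, however the coefficients are chosen.

\begin{proposition}[Number of Features]\label{prop:features}
For all $M\geq1$, $r\in[1/2,1]$ and $\gamma\in[0,1]$, there is a problem satisfying Assumptions \ref{ass:feature} to \ref{ass:source}, with $R=1$, $Q^2=2$ and $\sigma=0$, such that for independent $\omega_1,\dots,\omega_M\sim\pi$,
\[
\E\min_{f\in\mathrm{span}(\psi_{\omega_1},\dots,\psi_{\omega_M})}\|f-\fH\|^2\gtrsim M^{-(2r-\gamma(2r-1))}.
\]
\end{proposition}

\subsection{Minimax Error at Every Time}\label{sec:optimal}

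We now compare with all protocols, whether or not they use Random Features. We work in the capacity independent case $\gamma=1$. Let $\mathcal P_r$ be the set of distributions with $|y|\leq1$ and $\fH=L^rg$ for some $\|g\|\leq1$. Define
\[
\mathfrak R_r(T,b)=\sup_{(\psi,\pi)}\ \inf_{\text{protocols}}\ \sup_{\rho\in\mathcal P_r}\ \max_v\ \E\|\widehat f_v-\fH\|^2 .
\]
The feature map ranges over Assumption \ref{ass:feature}. The protocol has $T$ rounds of $b$-bit messages and unlimited local computation. Let $\Vol(T)$ be the least number of agents in a ball of radius $T$, and put
\[
\Psi(T,B)=\underbrace{\big(m\Vol(T)\big)^{-\frac{2r}{2r+1}}}_{\text{Distance}}
+\underbrace{\bar B^{-2r}}_{\text{Bandwidth}}
+\underbrace{m^{1-2r}\bar B^{-1}}_{\text{Unknown Design}},
\qquad \bar B=B+m^{\frac1{2r+1}} .
\]

\begin{theorem}[Minimax Error]\label{thm:minimax}
There are absolute constants $c_0,c_1\in\mathbb N$ such that, for every connected graph, $m\geq1$, $r\in[1/2,1]$ and integer $T\geq0$,
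\[
\mathfrak R_r(c_1T,b)\lesssim\Psi(T,T)\quad\text{if }b\geq c_0\log N,
\qquad
\mathfrak R_r(T,b)\gtrsim\Psi(T,b\Delta T)\quad\text{for all }b\geq1 .
\]
\end{theorem}

The two right-hand sides differ by a factor of at most $(b\Delta)^2$. For $b\simeq\log N$ this is polylogarithmic on cycles, grids, trees, planar graphs, hypercubes and bounded-degree expanders. On such graphs the topology matters only through $\Vol(T)$.

\begin{corollary}[Optimal Time]\label{cor:time}
Let
\[
T^\star=D+N^{\frac1{2r+1}}+m^{1-2r}N^{\frac{2r}{2r+1}} .
\]
Error of order $N^{-2r/(2r+1)}$ is achieved on $\mathcal P_r$ in $O(T^\star)$ rounds with $O(\log N)$-bit messages. Conversely, for each $A>0$ there are $n_A,c_A>0$ with the following property. If $n\geq n_A$ and $\mathfrak R_r(T,b)\leq AN^{-2r/(2r+1)}$, then $T\geq c_AT^\star/(b\Delta)$.
\end{corollary}

For $r=1/2$ we have $T^\star\simeq D+\sqrt N$, so Theorem \ref{thm:basic} is optimal. For $r=1$ and $m=1$ we have $T^\star\simeq D+N^{2/3}$, although the effective dimension is at most $N^{1/3}$. The reason is that smoothness is defined through the unknown distribution of the inputs, about which a small agent knows almost nothing. It was observed in \cite{RRR} that smoother problems place greater demands on Distributed Gradient Descent. For small agents, every protocol needs more communication to reach the faster rate.

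\subsection{Smooth Losses}\label{sec:losses}

Let $\ell(p,y)$ be convex in $p$, with a derivative $\ell'$ in $p$ that is $1$-Lipschitz and bounded by $1$. Suppose that $\ell(0,y)$ is integrable, and put $\mathcal E_\ell(f)=\int\ell(f(x),y)\,d\rho$.

\begin{theorem}[Smooth Losses]\label{thm:smooth}
Let Assumption \ref{ass:feature} hold. On every connected graph and for every $m\geq1$, a protocol with $O((D+\sqrt N)\log N)$ rounds of scalar messages gives all agents a predictor $\widehat f$ with
\[
\E\,\mathcal E_\ell(\widehat f)-\mathcal E_\ell(f)\lesssim\frac{1+\|f\|_{\mathcal H}^2}{\sqrt N}\qquad\text{for every }f\in\mathcal H .
\]
\end{theorem}

\section{Error Decomposition and Proof Sketch}\label{sec:sketch}

The upper bounds for the squared loss rest on three properties of a single cascade. We state them, deduce Theorem \ref{thm:basic}, and then explain why they hold.

\subsection{Error Decomposition}

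\begin{proposition}[One Cascade]\label{prop:cascade}
Under Assumption \ref{ass:feature}, a cascade of size $t$ satisfies the following for every $h\in L^2(\rho)$.
\begin{enumerate}
\item[(a)] $\E\|\cS h-h\|^2\lesssim\langle h,(I+tL)^{-1}h\rangle$.
\item[(b)] If $U^*\varepsilon=0$ and $\E[\varepsilon^2\mid x]\leq\sigma^2$, then $\cS\varepsilon$ has mean zero given the features, and $\E\|\cS\varepsilon\|^2\lesssim\sigma^2\cN(1/t)/t$.
\item[(c)] $\E\,\cS h=(I-q_t(L))h$, where the polynomial $q_t$ depends only on $t$ and satisfies $|q_t(s)|\leq8/(1+ts)$ on $[0,1]$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:basic}]
There are $K\geq N/(2t)$ blocks. By linearity,
\[
\widehat f-\fH=\underbrace{\frac1K\sum_{\nu=1}^K(\cS_\nu\fH-\fH)}_{\text{Signal Error}}
+\underbrace{\frac1K\sum_{\nu=1}^K\cS_\nu\varepsilon}_{\text{Noise Error}} .
\]
By convexity and (a), the Signal Error has second moment $\lesssim R^2/t$. Given the features, the terms of the Noise Error are independent and centred. By (b), its second moment is $\lesssim\sigma^2\cN(1/t)/(tK)$. The rounds are counted in Appendix \ref{app:schedule}.
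\end{proof}

\subsection{Why the Cascade Works}

Leave out the label term in \eqref{eq:cascade}. One update then multiplies the pair $(a,u/\sqrt t)$ by
\[
\begin{pmatrix}1&-\psi_{ij}/\sqrt t\\ \psi_{ij}/\sqrt t&1\end{pmatrix}.
\]
This is a rotation followed by a dilation by at most $\sqrt{1+1/t}$. A path through the $t\times t$ array meets at most $2t$ updates. So the whole array increases the energy $\sum a^2+\sum u^2/t$ by at most a constant factor, whatever the data. Measuring the energy relative to the ideal coefficients gives (a). The transpose of the same bound controls the effect of the noise and leads to (b). No concentration of empirical covariances is used, which is why no condition on $m$ arises.

For (c), note that $a_{i,j-1}$ does not depend on feature $j$, and $u_{i-1,j}$ does not depend on sample $i$. Expectations therefore satisfy a closed recursion, which we solve exactly. Neither the finite sample nor the finite set of features adds any bias to the filter $q_t$. This allows us to average over many small blocks.

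\section{Conclusion}\label{sec:conclusion}

A network can solve kernel regression at the minimax rate in the time that it takes to broadcast the resulting model. This holds even when each agent has one sample and a constant number of registers per link. Without a capacity condition, the minimax error is known at every time, up to logarithmic factors, on every graph of bounded minimum degree.

Several questions remain. For $\gamma<1$ we have shown that the pool size is optimal, but not the number of rounds. Protocols that adapt their features to the data may be faster. Graphs of large minimum degree may also allow faster learning. Finally, our bounds hold in expectation, and our protocols use a fixed spanning tree. We do not know whether gossip over unreliable links can match them.

\appendix

\section{Remarks}\label{app:remarks}

\begin{remark}[Related Algorithms]
The cascade has two close relatives. In online gradient boosting \cite{BHKL}, each learner in a chain is trained on the partial prediction of the earlier ones. A cascade is such a chain with one Random Feature per learner. Matsushima et al.\ \cite{DSO} update one primal and one dual scalar per entry of the data matrix, and circulate the primal coordinates among processors. They bound the duality gap by the inverse square root of the number of passes. What we add is that a single pass has the bias and variance of a kernel method, together with the consequences for networks. Sampling features along with data is the idea of \cite{Dai}, where each update needs a complete prediction. Pipelined rotations for least squares go back to \cite{GK}, and iterate averaging to \cite{PJ}.
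\end{remark}

\begin{remark}[Number of Features]
The count of \cite{RR17} has been extended to general spectral methods \cite{NM}. Smaller counts are known when the sampling distribution is adapted to the problem \cite{RR17}, or when the eigenfunctions concentrate \cite{DLM}. Theorem \ref{thm:refined} assumes neither. Random Features have also been used for decentralised quantile regression \cite{Chang}.
\end{remark}

\begin{remark}[Communication Lower Bounds]
With a fusion centre and a known basis, the number of bits that each machine must send is of the order of the effective dimension, up to logarithms \cite{ZL,SvZ}. This corresponds to the Bandwidth term of $\Psi$. Our lower bound uses a standard mutual information argument; see for instance \cite{XR}. Its hard instances have an input dimension that grows with $N$, so it does not restrict protocols for a fixed low-dimensional kernel.
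\end{remark}

\section{Statistical Error of a Cascade}\label{app:cascade}

This appendix proves Proposition \ref{prop:cascade}. We will often use the ridge identity
\begin{equation}\label{eq:ridge}
\langle h,(I+tL)^{-1}h\rangle=\min_\beta\big\{\|h-U\beta\|^2+\|\beta\|^2/t\big\}.
\end{equation}

\subsection{Energy}

For real numbers $a,u,\psi$, expanding the squares gives
\begin{equation}\label{eq:cell}
(a-\psi u/t)^2+(u+\psi a)^2/t=(1+\psi^2/t)(a^2+u^2/t).
\end{equation}

\begin{lemma}[Summation]\label{lem:sum}
Let $I,J\leq t$ and $\delta\geq0$. Suppose that non-negative numbers satisfy
\[
\mathsf a_{ij}+\mathsf u_{ij}\leq(1+2/t)(\mathsf a_{i,j-1}+\mathsf u_{i-1,j})+\delta
\qquad(1\leq i\leq I,\ 1\leq j\leq J).
\]
Then
\[
\sum_{i=1}^I\mathsf a_{iJ}+\sum_{j=1}^J\mathsf u_{Ij}\leq e^4\Big(\sum_{i=1}^I\mathsf a_{i0}+\sum_{j=1}^J\mathsf u_{0j}+IJ\delta\Big).
\]
\end{lemma}
\begin{proof}
Multiply the inequality at $(i,j)$ by $(1+2/t)^{-(i+j)}$ and sum. The interior terms cancel, and all weights lie between $e^{-4}$ and $1$.
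\end{proof}

\begin{lemma}[Stability]\label{lem:stab}
For any numbers $h_i$, any $|\psi_{ij}|\leq1$ and any $I,J\leq t$, the solution of \eqref{eq:cascade} satisfies
\[
\sum_{i=1}^Ia_{iJ}^2+\frac1t\sum_{j=1}^Ju_{Ij}^2\leq e^4\sum_{i=1}^Ih_i^2 .
\]
\end{lemma}
\begin{proof}
For $1\leq l\leq t$, consider \eqref{eq:cascade} with $h_i/t$ replaced by $h_i\mathbf 1\{j=l\}$. Its solution vanishes in the columns $j\leq l$, except that $a_{il}=h_i$. By \eqref{eq:cell} and Lemma \ref{lem:sum}, applied to the columns after $l$, this solution satisfies the claim. The solution of \eqref{eq:cascade} is the average of these $t$ solutions, and the left-hand side is convex.
\end{proof}

\subsection{Signal Error (Proposition \ref{prop:cascade}(a))}

The function $F_{i-1}$ is independent of $z_i$, and $a_{it}=h(z_i)-F_{i-1}(x_i)$. Hence
\begin{equation}\label{eq:online}
\E\|\cS h-h\|^2\leq\frac1t\sum_{i=1}^t\E\|F_{i-1}-h\|^2=\frac1t\sum_{i=1}^t\E a_{it}^2 .
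\end{equation}
By Lemma \ref{lem:stab}, this is at most $e^4\|h\|^2$.

Now let $h=U\beta$. Put $\tilde u_{ij}=u_{ij}-\beta(\omega_j)$ and $\xi_{ij}=h_i-\psi_{ij}\beta(\omega_j)$. Abbreviate $a=a_{i,j-1}$ and $\tilde u=\tilde u_{i-1,j}$. The recursion becomes
\[
a_{ij}=a-\psi_{ij}\tilde u/t+\xi_{ij}/t,\qquad\tilde u_{ij}=\tilde u+\psi_{ij}a .
\]
By \eqref{eq:cell},
\[
a_{ij}^2+\frac{\tilde u_{ij}^2}t\leq\Big(1+\frac1t\Big)\Big(a^2+\frac{\tilde u^2}t\Big)
+\frac{2a\xi_{ij}}t+\frac{2|\tilde u\xi_{ij}|+\xi_{ij}^2}{t^2}.
\]
The variable $a$ is determined by the samples and $\omega_1,\dots,\omega_{j-1}$. Given these, $\xi_{ij}$ has mean zero and variance at most $\|\beta\|^2$. So $\E[a\xi_{ij}]=0$. Also $2|\tilde u\xi_{ij}|\leq\tilde u^2+\xi_{ij}^2$. Lemma \ref{lem:sum} therefore applies to $\mathsf a_{ij}=\E a_{ij}^2$ and $\mathsf u_{ij}=\E\tilde u_{ij}^2/t$, with $\delta=2\|\beta\|^2/t^2$. Since $\sum_j\mathsf u_{0j}=\|\beta\|^2$, it gives $\sum_i\E a_{it}^2\leq3e^4\|\beta\|^2$. By \eqref{eq:online},
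\[
\E\|\cS U\beta-U\beta\|^2\leq3e^4\|\beta\|^2/t .
\]
For general $h$, write $h=(h-U\beta)+U\beta$, combine the two bounds, and minimise over $\beta$ using \eqref{eq:ridge}. \qed

\subsection{Noise Error (Proposition \ref{prop:cascade}(b))}

In this subsection the labels are $\varepsilon_i=\varepsilon(z_i)$.

\begin{lemma}\label{lem:noise}
Let $\varphi$ be a square integrable function of $x$ with $\langle\varphi,\varepsilon\rangle=0$. Let $\beta\in L^2(\pi)$ and $I\leq t$, and put
\[
\Lambda=\sum_{i=1}^I\varphi(x_i)a_{it}+\frac1t\sum_{j=1}^t\beta(\omega_j)u_{Ij}.
\]
Then $\Lambda$ has mean zero given the features, and $\E\Lambda^2\leq e^4\sigma^2(t\|\varphi\|^2+\|\beta\|^2)$.
\end{lemma}
\begin{proof}
By linearity $\Lambda=\sum_{i\leq I}c_i\varepsilon_i$, where the $c_i$ depend only on the inputs and the features. Lemma \ref{lem:stab} holds for every vector of labels, so the Cauchy--Schwarz inequality gives
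\begin{equation}\label{eq:dual}
\sum_{i\leq I}c_i^2\leq e^4\Big(\sum_{i\leq I}\varphi(x_i)^2+\frac1t\sum_j\beta(\omega_j)^2\Big).
\end{equation}
To compute $c_i$, give sample $i$ the label one and all other samples the label zero. The rows before $i$ vanish. Row $i$ has $a_{ij}=j/t$ and $u_{ij}=(j-1)\psi_{ij}/t$. The later rows are linear in $(u_{ij})_j$, with coefficients that involve only the features and $x_{i+1},\dots,x_I$. Thus
\[
c_i=\varphi(x_i)+\sum_jg_{ij}\,\psi(x_i,\omega_j),
\]
where $g_{ij}$ depends only on the features and $x_{i+1},\dots,x_I$.

Let $\mathcal G_i$ be generated by the features and $z_{i+1},\dots,z_I$. Almost surely,
\[
\E[c_i\varepsilon_i\mid\mathcal G_i]=\langle\varphi,\varepsilon\rangle+\sum_jg_{ij}\,(U^*\varepsilon)(\omega_j)=0 .
\]
For $i'>i$, the term $c_{i'}\varepsilon_{i'}$ is $\mathcal G_i$-measurable. The terms are therefore orthogonal, and
$\E\Lambda^2=\sum_i\E[c_i^2\varepsilon_i^2]\leq\sigma^2\sum_i\E c_i^2$. Now use \eqref{eq:dual}.
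\end{proof}

Take $\varphi=0$ and $\beta=\psi(x,\cdot)$ in the lemma. For every fixed $x$, this shows that $F_i(x)$ has mean zero given the features, and that
\begin{equation}\label{eq:pointwise}
\E F_i(x)^2\leq e^4\sigma^2 .
\end{equation}
The first claim of (b) follows.

Next let $\varphi(x)$ be an eigenfunction of $L$ with norm one and eigenvalue $s$. We bound $\E\langle\varphi,\cS\varepsilon\rangle^2$ in two ways. First, apply the lemma to the pair $(0,U^*\varphi)$. Since $\|U^*\varphi\|^2=s$, this gives $\E\langle\varphi,F_i\rangle^2\leq e^4\sigma^2s$. The same bound then holds for the average $\cS\varepsilon$.

Second, if $s>0$ then $\varphi$ lies in the range of $U$, and so $\langle\varphi,\varepsilon\rangle=0$. From $F_{i-1}(x_i)=\varepsilon_i-a_{it}$ we obtain
\[
t\langle\varphi,\cS\varepsilon\rangle=\sum_{i=1}^t\varphi(x_i)\varepsilon_i-\sum_{i=1}^t\varphi(x_i)a_{it}
-\sum_{i=1}^t\big(\varphi(x_i)F_{i-1}(x_i)-\langle\varphi,F_{i-1}\rangle\big).
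\]
Each of the three sums has second moment at most $e^4\sigma^2t$. The first has independent centred terms. The second is covered by Lemma \ref{lem:noise}. The third is a martingale, and by \eqref{eq:pointwise} its increments have second moment at most $\int\varphi(x)^2\,\E F_{i-1}(x)^2\,d\rho\leq e^4\sigma^2$.

Together, the two bounds give
\[
\E\langle\varphi,\cS\varepsilon\rangle^2\lesssim\sigma^2\min\{s,1/t\}\leq\frac{2\sigma^2}{t}\cdot\frac{s}{s+1/t}.
\]
Sum over an orthonormal basis of eigenfunctions for the square integrable functions of $x$. \qed

\subsection{Bias (Proposition \ref{prop:cascade}(c))}\label{app:bias}

For $0\leq i,j\leq t$, define the random functions
\[
A_{ij}=\frac jt\,h-\frac1t\sum_{l=1}^ju_{il}\psi_{\omega_l}\in L^2(\rho),\qquad
W_{ij}=\sum_{l=1}^ia_{lj}\,\psi(x_l,\cdot)\in L^2(\pi).
\]
They depend only on $z_1,\dots,z_i$ and $\omega_1,\dots,\omega_j$. By \eqref{eq:cascade}, we have $a_{i+1,j}=A_{ij}(z_{i+1})$ and $u_{i,j+1}=W_{ij}(\omega_{j+1})$. Integrating over the new feature, or over the new sample, gives
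\[
\E A_{i,j+1}=\E A_{ij}+\tfrac1t\big(h-U\,\E W_{ij}\big),\qquad
\E W_{i+1,j}=\E W_{ij}+U^*\E A_{ij}.
\]
Also $A_{i0}=0$ and $W_{0j}=0$. By induction, $\E A_{ij}=P_{ij}(L)h$ and $\E W_{ij}=U^*H_{ij}(L)h$, where the polynomials $P_{ij}(s)$ and $H_{ij}(s)$ satisfy
\[
P_{i,j+1}=P_{ij}+\tfrac1t(1-sH_{ij}),\qquad H_{i+1,j}=H_{ij}+P_{ij},\qquad P_{i0}=H_{0j}=0 .
\]
Since $h-\cS h=\frac1t\sum_{i<t}A_{it}$, the formula for the mean holds with
\begin{equation}\label{eq:q}
q_t=\frac1t\sum_{i=0}^{t-1}P_{it}=\frac{H_{tt}}t=1-\frac s{t^2}\sum_{i,j=0}^{t-1}H_{ij}.
\end{equation}

It remains to bound $q_t$. Put $Z_{ij}=1-sH_{ij}$. Then $Z_{i0}=Z_{0j}=1$, and
\[
Z_{i+1,j+1}-Z_{i+1,j}-Z_{i,j+1}+Z_{ij}=-\frac st\,Z_{ij}.
\]
By Pascal's rule, the solution is $Z_{ij}=\sum_l\binom il\binom jl(-s/t)^l$. So $Z_{tt}$ is the constant term, in the variable $\zeta$, of $\big((1+\zeta\sqrt{s/t})(1-\zeta^{-1}\sqrt{s/t})\big)^t$. That is,
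\[
Z_{tt}=\frac1{2\pi}\int_0^{2\pi}\Big(1-\frac st+2\mathrm i\sqrt{\frac st}\,\sin\phi\Big)^td\phi .
\]
The expression in brackets has modulus at most $1+s/t$, so $|Z_{tt}|\leq e$ for $s\in[0,1]$. As $q_t=(1-Z_{tt})/(ts)$, we get $ts|q_t(s)|\leq4$. If $ts\leq1$, the series gives $|q_t(s)|\leq\sum_{l\geq1}(l!)^{-2}\leq2$. These two bounds imply $(1+ts)|q_t(s)|\leq8$. \qed

\section{Network Schedule}\label{app:schedule}

All our protocols are built from two operations. Fix a spanning tree of depth at most $D$, and a list of samples as in Section \ref{sec:cascade} that contains at least one sample from each agent. A \emph{token} is a message of $O(1)$ numbers.

\begin{lemma}[Schedule]\label{lem:schedule}
Each of the following takes $O(D+M)$ rounds, and agent $v$ holds $O(1+\deg v)$ messages in transit at any time.
\begin{enumerate}
\item[(i)] \emph{Sweep.} Given disjoint blocks of at most $M$ samples, send at most $M$ tokens through every block. Each token meets the samples in order, and each sample meets the tokens in order. The tokens may then return through the block in the reverse direction.
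\item[(ii)] \emph{Sum.} Given $M$ numbers produced in order at each agent, deliver their $M$ network-wide sums to every agent, in order.
\end{enumerate}
\end{lemma}
\begin{proof}
The depth-first tour of the tree crosses every edge once in each direction. The \emph{route} of a block is the part of the tour from the first visit to the owner of its first sample, up to the first visit to the owner of its last sample. Routes of disjoint blocks share no directed edge. Each downward step reaches a new agent, so a route has fewer than $M$ downward steps. It then has at most $M+D$ upward steps.

Let token $j$ cross the $p$th edge of its route in round $j+p-1$. At the first visit of the tour to an agent, the token meets that agent's samples in the block. At other visits it is only relayed. A returning token turns round as soon as it reaches the end. Each directed edge then carries at most two tokens per round. This proves (i).

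For (ii), an agent at depth $p$ sends the $l$th sum over its subtree to its parent in round $l+D-p$. The root sends each total down the tree as soon as it is known.
\end{proof}

A cascade is one sweep. Token $j$ carries $u_{\cdot j}$ and its running sum. On its way back it leaves $\bar u_j$ with the $j$th sample of the block, so each sample stores one coefficient.

The basic protocol is a cascade followed by a sum. The refined protocol has one more sweep and one more cascade between these. In the extra sweep, token $j$ collects the coefficient stored with the $j$th sample of the group. Each sample in the second half of the group then adds the corresponding term to its running value of $h_\nu(x)$. In the final sum, the $l$th number of an agent is the total of its stored coefficients for the $l$th common feature. This proves the bounds on rounds, memory and work stated with Theorems \ref{thm:basic} and \ref{thm:refined}.

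\begin{lemma}[Rounding]\label{lem:bits}
Suppose that $|y|\leq1$. The basic protocol, the refined protocol and the protocol of Lemma \ref{lem:local} below can be run with $O(\log N)$-bit messages. This changes each output by at most $1/N$ at every $x$.
\end{lemma}
\begin{proof}
Fix the inputs and the features. Every message and every value $\widehat f_v(x)$ is a linear function of the responses and of the earlier rounding errors. In a cascade of size at most $N$, a unit change of one label or of one $u_{ij}$ changes each later $a$ or $u$ by at most $e^2\sqrt N$. This follows from Lemma \ref{lem:stab} for a label, and from \eqref{eq:cell} and Lemma \ref{lem:sum} for $u_{ij}$. Every other stage forms sums of at most $2N$ terms with coefficients bounded by one.

There are $O(1)$ stages, so all coefficients of these linear functions are $N^{O(1)}$. There are also $N^{O(1)}$ messages. Round each message to a multiple of $N^{-c}$, for a large absolute constant $c$. The outputs then change by at most $1/N$, and all messages have magnitude $N^{O(1)}$.
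\end{proof}

\section{Final Bounds}

We now combine Proposition \ref{prop:cascade} with two ways of delivering the predictor to the agents.

\subsection{Refined Bound (Theorem \ref{thm:refined})}

For independent $\omega_1,\dots,\omega_M\sim\pi$, let $L_M=\frac1M\sum_j\psi_{\omega_j}\otimes\psi_{\omega_j}$. This is the operator $L$ of the uniform distribution on the pool.

\begin{lemma}[Feature Error]\label{lem:pool}
For fixed $h\in L^2(\rho)$,
\begin{equation}\label{eq:inverse}
\E\langle h,(I+ML_M)^{-1}h\rangle\leq2\langle h,(I+ML)^{-1}h\rangle .
\end{equation}
Let $M$ be even, $r\in[1/2,1]$ and $\mu=(1+\cN(1/M))/M$. Then, for fixed $g$,
\[
\E\|(I+ML_M)^{-1}L^rg\|^2\lesssim\|g\|^2\mu^{2r-1}/M .
\]
\end{lemma}
\begin{proof}
Use \eqref{eq:ridge} for the pool, with the coefficients $\beta(\omega_j)$ for a fixed $\beta\in L^2(\pi)$. The left-hand side of \eqref{eq:inverse} is then at most
\[
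\E\Big\|h-\frac1M\sum_j\beta(\omega_j)\psi_{\omega_j}\Big\|^2+\frac{\|\beta\|^2}M\leq\|h-U\beta\|^2+\frac{2\|\beta\|^2}M .
\]
Minimising over $\beta$ proves \eqref{eq:inverse}. Since $(I+ML_M)^{-2}\preceq(I+ML_M)^{-1}$, the case $r=1/2$ follows.

For $r=1$, let $L'$ and $L''$ be the operators of the two halves of the pool. Then
\[
Lg=L_Mg+\tfrac12(L-L')g+\tfrac12(L-L'')g .
\]
For the first term, $\|(I+ML_M)^{-1}L_Mg\|\leq\|g\|/M$. The vector $d=(L-L')g$ is independent of $L''$, and $ML_M\succeq\frac M2L''$. By \eqref{eq:inverse} for the second half,
\[
\E\|(I+ML_M)^{-1}d\|^2\leq\E\big\langle d,(I+\tfrac M2L'')^{-1}d\big\rangle\leq4\,\E\langle d,(I+ML)^{-1}d\rangle .
\]
Now $-d$ is the average of $M/2$ independent centred copies of $\langle\psi_\omega,g\rangle\psi_\omega$, and $|\langle\psi_\omega,g\rangle|\leq\|g\|$. So the right-hand side is at most
\[
\frac{8\|g\|^2}M\Tr\big(L(I+ML)^{-1}\big)=\frac{8\|g\|^2\cN(1/M)}{M^2}.
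\]
The third term is bounded in the same way. This proves the case $r=1$.

For general $r$, write $g=g_-+g_+$, where $g_+$ is the projection on the eigenspaces of $L$ with eigenvalue at least $\mu$. Then $L^rg=L^{1/2}g_1+Lg_2$, with $\|g_1\|\leq\mu^{r-1/2}\|g\|$ and $\|g_2\|\leq\mu^{r-1}\|g\|$. Apply the two cases already proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:refined}]
Let $f_t=(I-q_t(L))\fH$. By Proposition \ref{prop:cascade}(c), we have $\|f_t-\fH\|\leq8Rt^{-r}$, and $f_t=L^rg_t$ with $\|g_t\|\leq9R$.

By Proposition \ref{prop:cascade}, each output of step 1 has mean $f_t$ and variance $\lesssim\Sigma/t$, where $\Sigma=R^2+\sigma^2\cN(1/t)$. These outputs are independent. So $\E h_\nu=f_t$ and $\E\|h_\nu-f_t\|^2\lesssim\Sigma/M$.

Let $\cS'_\nu$ be the cascade of step 2. Given the pool and $h_\nu$, Proposition \ref{prop:cascade} applies to it with $L_M$ in place of $L$. Given only the pool, the functions $\cS'_\nu h_\nu$ are therefore independent and identically distributed, with mean $\bar f=(I-q_M(L_M))f_t$. By part (a) and \eqref{eq:inverse},
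\begin{align*}
\E\|\cS'_\nu h_\nu-f_t\|^2
&\lesssim\E\|h_\nu-f_t\|^2+\E\langle h_\nu,(I+ML)^{-1}h_\nu\rangle\\
&\lesssim\E\|h_\nu-f_t\|^2+\langle f_t,(I+ML)^{-1}f_t\rangle\lesssim\Sigma/M .
\end{align*}
There are at least $N/(4M)$ groups, so $\E\|\widehat f-\bar f\|^2\lesssim\Sigma/N$. Finally, part (c) and Lemma \ref{lem:pool} give
\[
\E\|\bar f-f_t\|^2\leq64\,\E\|(I+ML_M)^{-1}L^rg_t\|^2\lesssim R^2\mu^{2r-1}/M .
\]
Adding the three errors proves the bound.

Under the capacity condition, the bound is of order $t^{-2r}+t^\gamma/N+M^{-(2r-\gamma(2r-1))}$. For $N\geq8$ we have $2\leq N^{1/(2r+\gamma)}\leq M^\star\leq N$. So admissible powers of two exist within a factor of four of the stated values.
\end{proof}

\subsection{Upper Bound at Every Time (Theorem \ref{thm:minimax})}

Here each agent represents part of the predictor through its own inputs. Only the remainder has to be approximated by Random Features.

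\begin{lemma}[Local Correction]\label{lem:local}
Consider one or more agents joined by a tree of depth at most $D$, with $N\geq4$ samples in total. Let $1\leq t\leq M\leq N$ and $t^{2r+1}\leq N$. There is a protocol with $O(D+M)$ rounds such that, for every $\rho\in\mathcal P_r$ and every agent $v$,
\[
\E\|\widehat f_v-\fH\|^2\lesssim t^{-2r}+m^{1-2r}/M .
\]
\end{lemma}
\begin{proof}
By the singular value decomposition of $U$, we can write $\fH=U\beta$ with $\beta=C^{r-1/2}g'$ and $\|g'\|\leq1$. Each agent sets aside $m_0=\min\{\lfloor m/2\rfloor,t\}$ samples. The other samples provide $K\geq N/(4t)$ blocks of size $t$. Each block runs a cascade on its responses, with its own independent features.

\emph{Estimating $\beta$.} For one block, let $W_{ij}$ be as in Appendix \ref{app:bias}, and put $\bar W_j=\frac1t\sum_{i<t}W_{ij}$. Define
\[
\beta_\nu=\frac1t\sum_{j=0}^{t-1}\bar W_j=\sum_{i=1}^t\alpha_i\,\psi(x_i,\cdot),\qquad
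\alpha_i=\frac{t-i}{t^2}\sum_{j=0}^{t-1}a_{ij}.
\]
The owner of sample $i$ can compute $\alpha_i$. Since $U^*y=C\beta$, equation \eqref{eq:q} gives $\E\beta_\nu=(I-q_t(C))\beta$. Since $\bar u_j=\bar W_{j-1}(\omega_j)$, convexity and Lemma \ref{lem:stab} give
\[
\E\|\beta_\nu\|^2\leq\frac1t\sum_{j=1}^t\E\|\bar W_{j-1}\|^2=\frac1t\sum_{j=1}^t\E\bar u_j^2\leq e^4t .
\]
Moreover,
\[
\cS y-U\beta_\nu=\frac1t\sum_{j=1}^t\big(\bar W_{j-1}(\omega_j)\psi_{\omega_j}-U\bar W_{j-1}\big)
\]
is a sum of martingale differences in $j$. Its second moment is at most $t^{-2}\sum_j\E\bar u_j^2\leq e^4$. Proposition \ref{prop:cascade}(a) gives $\E\|\cS y\|^2\lesssim1$, and so $\E\|U\beta_\nu\|^2\lesssim1$.

Let $\widehat\beta$ be the average of the $K$ independent functions $\beta_\nu$. Adding squared bias and variance,
\[
\E\|U\widehat\beta-\fH\|^2\lesssim t^{-2r}+\frac tN\lesssim t^{-2r},\qquad
\E\|\widehat\beta-\beta\|^2\lesssim t^{1-2r}+\frac{t^2}N\lesssim t^{1-2r}.
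\]

\emph{Delivery.} Draw $m_0+M$ new common features. Each value $\widehat\beta(\omega)$ is a sum of terms held by the agents. So one use of Lemma \ref{lem:schedule}(ii) gives every agent the values of $\widehat\beta$ at the new features.

Agent $v$ now runs a local cascade of size $m_0$ with the roles of $X$ and $\Omega$ exchanged. The first $m_0$ new features act as samples, with labels given by $\widehat\beta$. The inputs that the agent set aside act as features. The output $\beta_v$ is a linear combination of the functions $\psi(x,\cdot)$ at these inputs. If $m_0=0$, put $\beta_v=0$. Apply Proposition \ref{prop:cascade}(a) conditionally on $\widehat\beta$, with $C$ in place of $L$:
\[
\E\|\widehat\beta-\beta_v\|^2\lesssim\E\|\widehat\beta-\beta\|^2+\langle\beta,(I+m_0C)^{-1}\beta\rangle\lesssim t^{1-2r}+m^{1-2r}.
\]
With the other new features $\omega'_1,\dots,\omega'_M$, the agent outputs
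\[
\widehat f_v=U\beta_v+\frac1M\sum_{l=1}^M\big(\widehat\beta(\omega'_l)-\beta_v(\omega'_l)\big)\psi_{\omega'_l}.
\]
Here $U\beta_v$ is a combination of the kernel functions $k(x,\cdot)$ at the agent's own inputs. Given $\widehat\beta$ and $\beta_v$, the output has mean $U\widehat\beta$ and variance at most $\|\widehat\beta-\beta_v\|^2/M$. The claim follows because $M\geq t$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:minimax}]
We divide the agents into cells and use Lemma \ref{lem:local} in each. A cell with fewer than four samples outputs zero and has error at most one, which agrees with the bounds below.

If $T<m^{1/(2r+1)}$, each agent is its own cell and sends nothing. Take $M=m$ and $t=\lfloor m^{1/(2r+1)}\rfloor$. The error is $\lesssim m^{-2r/(2r+1)}\lesssim\Psi(T,T)$.

Otherwise, choose a maximal set of centres at pairwise distances greater than $2T$. Assign each agent to its nearest centre, breaking ties by a fixed order of the centres. Each cell contains the ball of radius $T$ about its centre. It also contains the shortest paths from its members to the centre, so it has a spanning tree of depth at most $2T$.

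In a cell with $N'\geq m\Vol(T)$ samples, take $M=\min\{T,N'\}$ and $t=\min\{M,\lfloor N'^{1/(2r+1)}\rfloor\}$. This needs $O(T)$ rounds. The error is
\[
\lesssim N'^{-\frac{2r}{2r+1}}+T^{-2r}+m^{1-2r}/T\lesssim\Psi(T,T),
\]
since $T+m^{1/(2r+1)}\leq2T$. Lemma \ref{lem:bits} gives the bound on the message length.
\end{proof}

\section{Lower Bounds}

This appendix proves the lower bound on time, its corollary, and the lower bound on the number of features.

\subsection{Lower Bound at Every Time (Theorem \ref{thm:minimax})}

\paragraph{The instances} Let $d$ be odd. Let $\pi$ be uniform on $\Omega=\{\pm1\}^d$, and let $X$ be the disjoint union of $\{1,\dots,d\}$ and $\{\pm1\}^d$. For an index $j$ and a sign vector $\theta$, put
\[
\psi(j,\omega)=\omega_j,\qquad\psi(\theta,\omega)=\sign(\theta^\top\omega).
\]
Then $k(i,j)=\mathbf 1\{i=j\}$, $k(\theta,\theta)=1$ and $k(\theta,j)=\kappa_d\theta_j$, where $\kappa_d=\E|\sum_j\omega_j|/d$. Comparison with the second and fourth moments of $\sum_j\omega_j$ gives $1/(3d)\leq\kappa_d^2\leq1/d$.

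Fix $p\in[0,1/2]$. Under $\rho_\theta$, the input equals $\theta$ with probability $p$, and is otherwise uniform on $\{1,\dots,d\}$. The response is $\pm1$, with conditional mean $\fH=a\,k(\theta,\cdot)$, where
\[
a=\tfrac12d^{1/2-r}\quad\text{if }p=0,\qquad a=\tfrac12p^{r-1/2}\quad\text{if }p>0 .
\]
We check that $\rho_\theta\in\mathcal P_r$. If $p=0$, then $L$ acts as $I/d$ on functions of $x$, and $g=d^r\fH$ has norm at most $1/2$. If $p>0$, put $h=\mathbf 1\{x=\theta\}/p$. Then $Lh=k(\theta,\cdot)$, $\langle h,Lh\rangle=1$ and $\|h\|^2=1/p$. By H\"older's inequality, $g=aL^{1-r}h$ satisfies
\[
\|g\|^2\leq a^2\langle h,Lh\rangle^{2-2r}\|h\|^{2(2r-1)}=1/4 .
\]

\paragraph{From information to error} Draw $\theta$ uniformly and fix an agent $v$. Let $\widehat\theta_j$ be the sign of $\widehat f_v(j)$, and let $\delta$ be the expected fraction of wrong signs. Each wrong sign adds at least $a^2\kappa_d^2/(2d)$ to the error.

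Let $\mathrm H_2$ be the binary entropy. By Fano's inequality in each coordinate and concavity, the mutual information between $\theta$ and $\widehat\theta$ is at least $d(1-\mathrm H_2(\delta))$ bits. If it is at most $d/2$, then $\delta\geq1/10$, and so
\begin{equation}\label{eq:fano}
\E\|\widehat f_v-\fH\|^2\gtrsim a^2/d .
\end{equation}
A sample whose input is uniform on $\{1,\dots,d\}$ carries $1-\mathrm H_2((1+a\kappa_d)/2)\leq a^2/d$ bits about $\theta$. The samples are independent given $\theta$, so the information in several samples is at most the sum of these bounds. The shared randomness is independent of $\theta$ and the samples.

\paragraph{Distance} Take $p=0$, and let $v$ have $\Vol(T)$ agents within distance $T$. Its output depends only on their samples and on the shared randomness. Let $d$ be the least odd integer with $d^{2r+1}\geq m\Vol(T)$. The information is at most $m\Vol(T)d^{-2r}/4\leq d/4$. By \eqref{eq:fano}, the error is $\gtrsim d^{-2r}\gtrsim(m\Vol(T))^{-2r/(2r+1)}$.

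\paragraph{Bandwidth} Let $v$ have degree $\Delta$, so that it receives $B=b\Delta T$ bits. Take $p=0$, and let $d$ be the least odd integer with $d\geq4\bar B$. The agent's samples and messages together carry at most $md^{-2r}/4+B\leq d/2$ bits. By \eqref{eq:fano}, the error is $\gtrsim\bar B^{-2r}$.

\paragraph{Unknown Design} If $\bar B\leq m$, this term is at most the previous one. Otherwise, keep the same $v$ and $d$, and take $p=1/(2m)$. Consider the event that all inputs of $v$ lie in $\{1,\dots,d\}$. It has probability at least $1/2$ and is independent of $\theta$. Given this event, the agent's samples and messages carry at most $ma^2/d+B\leq1+d/4\leq d/2$ bits. By \eqref{eq:fano} applied conditionally, the error is $\gtrsim p^{2r-1}/d\gtrsim m^{1-2r}/\bar B$.

Each term of $\Psi(T,b\Delta T)$ is thus at most a constant multiple of $\mathfrak R_r(T,b)$. \qed

\subsection{Optimal Time (Corollary \ref{cor:time})}

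Put $\tau=N^{1/(2r+1)}$. If $T\geq T^\star$, then $\Vol(T)=n$ and $\Psi(T,T)\leq3\tau^{-2r}$. This proves the first claim.

Suppose now that $\mathfrak R_r(T,b)\leq A\tau^{-2r}$. By Theorem \ref{thm:minimax}, there is $c>0$ depending only on $A$ such that
\[
\Vol(T)\geq cn,\qquad b\Delta T+m^{\frac1{2r+1}}\geq c\,(\tau+m^{1-2r}\tau^{2r}).
\]
We have $m^{1/(2r+1)}\leq\tau n^{-1/3}$. For large $n$, the second inequality therefore gives $b\Delta T\geq\frac c2(\tau+m^{1-2r}\tau^{2r})$. In particular $T\geq1$. On a shortest path of length $D$, vertices spaced $2T+1$ apart have disjoint balls of radius $T$. So the first inequality gives $D\leq(2T+1)/c\leq3T/c$. \qed

\subsection{Number of Features (Proposition \ref{prop:features})}

Let $d=\lceil M^\gamma\rceil$, and let $x=(x_0,\dots,x_d)$ be uniform on $\{\pm1\}^{d+1}$. Let $\pi$ be uniform on $\{1,\dots,2M\}$. Put $\psi(x,\omega)=(x_0+x_\omega)/2$ for $\omega\leq d$, and $\psi(x,\omega)=0$ otherwise.

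The functions $x_0+x_j$ have Gram matrix $I+\mathbf 1\mathbf 1^\top$. So $L$ has the eigenvalue $s=(d+1)/(8M)$, with eigenfunction $\chi=x_0+\frac1d\sum_{j=1}^dx_j$. Its other non-zero eigenvalues are $d-1$ copies of $1/(8M)$. Since $u/(1+u)\leq u^\gamma$ for $u>0$,
\[
\cN(\lambda)\leq\lambda^{-\gamma}\big(s^\gamma+(d-1)(8M)^{-\gamma}\big)\leq2\lambda^{-\gamma}.
\]
Take $y=\fH=s^r\chi/2$. Then $g=\chi/2$ has norm at most one, and $\|\fH\|_{\mathcal H}\leq1$.

Each index $j\leq d$ is missed by all $M$ draws with probability $(1-\frac1{2M})^M\geq\frac12$. In that case the span is orthogonal to $x_j$, while $\langle\fH,x_j\rangle=s^r/(2d)$. The expected error is therefore at least $s^{2r}/(8d)\gtrsim M^{\gamma(2r-1)-2r}$. \qed

\section{Smooth Losses (Theorem \ref{thm:smooth})}

Averaging over small blocks relies on the linearity of least squares. For other losses we use a non-linear cascade as the inner step of a variance-reduced method with growing batches, following \cite{FGKS}. The partial predictions are averaged as in \cite{BHKL}.

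We may assume that $N$ exceeds a large absolute constant, since otherwise $\widehat f=0$ satisfies the bound. Put
\[
t=\lceil\sqrt N\rceil,\qquad M=2t,\qquad\eta=1/36,\qquad\lambda=1/(\eta^2t)\leq1 .
\]
Draw a pool of $M$ features, and condition on it until the last step. Give $\mathbb R^M$ the inner product $\frac1M\sum_lw_lw'_l$, and define
\[
f_w=\frac1M\sum_{l=1}^Mw_l\psi_{\omega_l},\qquad\Phi(w)=\mathcal E_\ell(f_w)+\frac\lambda2\|w\|^2 .
\]

\subsection{One Epoch}

Suppose that all agents know vectors $w,g\in\mathbb R^M$. Define
\begin{gather*}
d_z(p)=\ell(f_w(x)+p,y)-\ell(f_w(x),y)-p\,\ell'(f_w(x),y),\\
G(u)=\langle g,u\rangle+\frac\lambda2\|u\|^2+\int d_z(f_u(x))\,d\rho(z).
\end{gather*}
Then
\begin{equation}\label{eq:model}
G(u)=\Phi(w+u)-\Phi(w)+\langle g-\nabla\Phi(w),u\rangle .
\end{equation}
Take a block of $t$ unused samples. Draw indices $l_1,\dots,l_t$ from the pool uniformly without replacement, and put $\psi_{ij}=\psi(x_i,\omega_{l_j})$. Starting from $p_{i0}=u_{0j}=0$, compute $\alpha_{ij}=d'_{z_i}(p_{i,j-1})$ and
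\[
p_{ij}=p_{i,j-1}+\frac{\psi_{ij}u_{i-1,j}-p_{i,j-1}}{t+j},\qquad
u_{ij}=u_{i-1,j}-\eta\big(\psi_{ij}\alpha_{ij}+g_{l_j}+\lambda u_{i-1,j}\big).
\]
This is one sweep. Let $u^{(i)}\in\mathbb R^M$ have the entry $u_{i-1,j}$ in position $l_j$ for each $j$, and zeros elsewhere. The output is $\widehat u=\frac1t\sum_{i=1}^tu^{(i)}$.

\begin{lemma}[Contraction]\label{lem:epoch}
$\E G(\widehat u)-\min G\leq\frac34\big(G(0)-\min G\big)$.
\end{lemma}
\begin{proof}
Let $u^*$ minimise $G$, and put $\Gamma=-G(u^*)=G(0)-\min G$. Write $\av{\,\cdot\,}=\E\,t^{-2}\sum_{i,j}(\cdot)$. Inside this bracket we abbreviate
\begin{gather*}
u=u_{i-1,j},\quad u^*=u^*_{l_j},\quad g=g_{l_j},\quad\psi=\psi_{ij},\quad\alpha=\alpha_{ij},\\
d=d_{z_i},\quad p^*=f_{u^*}(x_i),\quad\alpha^*=d'(p^*).
\end{gather*}
We have $p_{ij}=\frac1{t+j}\sum_{j'\leq j}\psi_{ij'}u_{i-1,j'}$. So $p_{it}=f_{u^{(i)}}(x_i)$ and $p_{ij}^2\leq\frac1t\sum_{j'}u_{i-1,j'}^2$. Since $u^{(i)}$ is independent of $z_i$, convexity gives
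\begin{equation}\label{eq:s1}
2\,\E G(\widehat u)\leq\av{gu+\tfrac\lambda2u^2+2d(p_{it})}.
\end{equation}

\emph{Rows.} The function $d$ is convex with $1$-Lipschitz derivative, so for all $p$
\begin{equation}\label{eq:coco}
d(p)+d'(p)(p^*-p)\leq d(p^*)-\tfrac12\big(d'(p)-\alpha^*\big)^2 .
\end{equation}
Use this at $p=p_{i,j-1}$, together with the quadratic upper bound on $d$ at that point. This gives
\[
(t+j)d(p_{ij})\leq(t+j-1)d(p_{i,j-1})+d(p^*)+\alpha(\psi u-p^*)-\tfrac12(\alpha-\alpha^*)^2+\frac{u^2+p_{i,j-1}^2}t .
\]
Sum over $j$, use $d(0)=0$, and average over $i$:
\begin{equation}\label{eq:s2}
\av{2d(p_{it})}\leq\av{d(p^*)+\alpha(\psi u-p^*)-\tfrac12(\alpha-\alpha^*)^2+\tfrac2tu^2}.
\end{equation}

\emph{Columns.} Expand $(u_{ij}-u^*_{l_j})^2$ using the update, sum over $i$, and average over $j$:
\begin{equation}\label{eq:s3}
\av{(\psi\alpha+g+\lambda u)(u-u^*)}\leq\frac{\|u^*\|^2}{2\eta t}+\frac{3\eta}2\av{\alpha^2+g^2+\lambda^2u^2}.
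\end{equation}

\emph{Sampling.} The variable $\alpha_{ij}$ is determined by the samples and $l_1,\dots,l_{j-1}$. Given these, the mean of $\psi u^*$ is the average of $\psi(x_i,\omega_l)u^*_l$ over the unused indices. These indices form a uniformly random set of size at least $t$, and $p^*$ is the average over all indices. So the conditional mean of $\psi u^*-p^*$ has second moment at most $\|u^*\|^2/t$. Hence
\begin{equation}\label{eq:s4}
\av{\alpha(\psi u^*-p^*)}\leq\eta\av{\alpha^2}+\frac{\|u^*\|^2}{4\eta t}.
\end{equation}

Combine \eqref{eq:s1}, \eqref{eq:s2}, \eqref{eq:s3} and \eqref{eq:s4}. Use the identities $2u(u-u^*)=u^2-u^{*2}+(u-u^*)^2$ and $\av{gu^*+\frac\lambda2u^{*2}+d(p^*)}=-\Gamma$, together with $1/t=\eta^2\lambda$ and $\lambda\leq1$. The result is
\[
2\,\E G(\widehat u)\leq-\Gamma-\tfrac12\av{(\alpha-\alpha^*)^2+\lambda(u-u^*)^2}
+\tfrac{5\eta}2\av{\alpha^2+\lambda u^2}+\eta\lambda\|u^*\|^2+\tfrac{3\eta}2\|g\|^2 .
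\]
Bound $\alpha^2\leq2(\alpha-\alpha^*)^2+2\alpha^{*2}$, and bound $u^2$ in the same way. Since $5\eta\leq1/2$,
\[
2\,\E G(\widehat u)\leq-\Gamma+6\eta\big(\av{\alpha^{*2}}+\lambda\|u^*\|^2\big)+\tfrac{3\eta}2\|g\|^2 .
\]

Now $\nabla G(u^*)=0$, so $\Gamma=G(0)-G(u^*)+\langle\nabla G(u^*),u^*\rangle$. Apply \eqref{eq:coco} at $p=0$ with the roles of the two points exchanged, recalling that $d'(0)=0$. This gives $\av{\alpha^{*2}}+\lambda\|u^*\|^2\leq2\Gamma$. Also $\nabla G(0)=g$ and $\nabla G$ is $2$-Lipschitz, so $\|g\|^2\leq4\Gamma$. Therefore $2\,\E G(\widehat u)\leq-\Gamma+18\eta\Gamma=-\Gamma/2$, which is the claim.
\end{proof}

\subsection{Combining the Epochs}

Start from $w=0$ and run $K=\lceil14\log N\rceil$ epochs. In epoch $\nu$, take $N_\nu=\lceil0.95^{K-\nu}N/100\rceil$ unused samples. Let $g$ be $\lambda w$ plus the average of their loss gradients at $w$. Each such gradient has norm at most one, so $e=g-\nabla\Phi(w)$ satisfies $\E\|e\|^2\leq1/N_\nu$. Then run the cascade above and replace $w$ by $w+\widehat u$.

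An epoch consists of two sums and one sweep, so it takes $O(D+t)$ rounds by Lemma \ref{lem:schedule}. All epochs together use at most $N/5+K+Kt\leq N$ samples.

Write $\gap_F=F-\min F$. Let $F_1$ and $F_2$ be $\lambda$-strongly convex, and suppose that they differ by an affine function with gradient $\pm e$. Comparing both functions at the minimiser of $F_1$ gives
\[
\gap_{F_1}\leq\gap_{F_2}+\|e\|\sqrt{2\gap_{F_1}/\lambda},
\qquad\text{and so}\qquad
\gap_{F_1}\leq\tfrac{10}9\gap_{F_2}+6\|e\|^2/\lambda .
\]
By \eqref{eq:model}, this applies to $G$ and $\Phi(w+\cdot)$ in either order. Using it before and after Lemma \ref{lem:epoch},
\[
\E\gap_\Phi(w+\widehat u)\leq0.93\,\E\gap_\Phi(w)+\frac{11}{\lambda N_\nu}.
\]
We have $\gap_\Phi(0)\leq1/(2\lambda)$ and $0.93^K\leq1/N$. Summing a geometric series shows that the final iterate satisfies $\E\gap_\Phi(w)\lesssim1/(\lambda N)\lesssim N^{-1/2}$.

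Finally, let $f=U\beta$ with $\|\beta\|=\|f\|_{\mathcal H}$, and put $w'_l=\beta(\omega_l)$. Over the draw of the pool, $f_{w'}(x)$ has mean $f(x)$ and variance at most $\|\beta\|^2/M$. By smoothness of the loss,
\[
\E\min\Phi\leq\E\Phi(w')\leq\mathcal E_\ell(f)+\frac{\|\beta\|^2}{2M}+\frac{\lambda\|\beta\|^2}2 .
\]
Since $\mathcal E_\ell(f_w)\leq\Phi(w)$, the predictor $\widehat f=f_w$ satisfies the bound of Theorem \ref{thm:smooth}. \qed

\end{document}
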